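# A Square-Root Law for Sampling from a Search Engine's Index

Claude

*Autonomous unpublished manuscript*

## Abstract

How many queries does it take to draw a near-uniform document from a search engine that returns only $k$ results per query? Given a pool of $m$ queries whose valid members (those with between 1 and $k$ matches) cover $n$ documents, the pool-based sampler of Bar-Yossef and Gurevich spends at least $K=mk/n$ queries per sample. They asked for much cheaper samplers. We determine how much can be saved.

Suppose the documents can be assigned to valid queries that they match, at most $\lambda$ per query. Suppose also that the average document matches at most $d$ pool queries, and that at least a fraction $v$ of each document's queries are valid. For samplers that know these bounds and submit queries from the pool, the optimal worst-case query cost at total variation error $1/10$ is

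$$\Theta\left(\frac{m\lambda}{n}+\min\left\{d,\ \frac1v+\sqrt{\frac Kv}\right\}\right),$$

provided that $m\lambda\ge 10n$ and $n$ exceeds a fixed polynomial in $k$ and $d$. In particular, if $m\lambda/n$ is bounded, $v=1$, and $d\ge\sqrt K$, the cost can be reduced from $K$ to $\Theta(\sqrt K)$ and no further.

The lower bound allows unlimited page fetches. The upper bound is attained by a random walk that needs no assumption on connectivity or spectral gap.

## 1 Introduction

Outside measurements of a search engine's size, freshness, or coverage rely on random documents drawn through its public interface. Since engines ration this interface, the number of queries per sample limits what can be measured.

**The Bar-Yossef–Gurevich approach** The pool-based (PB) sampler of [3] draws random queries from a fixed pool. It discards queries that have no results, as well as those that *overflow* the result limit $k$. It then applies rejection sampling twice, to correct for the number of results of the query and for the number of queries that the chosen document matches (its *degree*).

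Suppose the pool has $m$ queries and its valid queries cover $n$ documents. The factors in the sampler's query cost [3, Theorem 24] multiply out to $K/\bar v$, where

$$K=mk/n$$

and $\bar v$ is the mean *validity density*, the fraction of a document's queries that are valid. For the pool recommended in [3], the estimated cost is about 2,000 queries per sample. Overflow also leaves a bias that more queries do not reduce. A second sampler in [3] runs a random walk, whose cost depends on an unknown spectral gap. That paper closes by asking for much more efficient samplers.

**Our contributions** The factor $k$ in $K$ guards against rare queries that are the only way to reach $k$ different documents. We measure this danger by the *load* $\lambda$ of the pool: the least number such that every covered document can be assigned to one of its valid queries, with no query receiving more than $\lambda$. Always $n/m\le\lambda\le k$. If such an assignment were known, one could sample with

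$$\Lambda=m\lambda/n$$

queries. We determine the price of not knowing it. Let $d$ bound the average degree, let $v$ bound every document's validity density from below, and put

$$\Delta=\min\left\{d,\ \max\left\{1/v,\ \sqrt{K/v}\right\}\right\}.$$

We prove three results about samplers that are told these parameters and submit queries from the pool.

1. Error $1/10$ requires $\Omega(\Lambda+\Delta)$ queries in the worst case, if $\Lambda\ge10$ and $n\ge 2k^4\Delta^{11}$ (Theorem 3).
2. Error $\varepsilon\le 1/2$ can always be achieved with $O((\Lambda+\Delta)\log\frac1\varepsilon)$ queries and $O(\min\{d,K\}\log\frac1\varepsilon)$ fetches (Theorem 11).
3. Error $1/10$ requires $\Omega(\min\{d,K\})$ fetches in the worst case, if $\Lambda\ge10$, $\lambda\ge2$, $\min\{d,K\}\ge16$, and $n$ exceeds a fixed polynomial in $k$, $d$, and the query cost (Theorem 7).

Table 1 lists three special cases. The first shows that the PB sampler is optimal when nothing overflows and nothing is known about the load. The second is the square-root law. The third shows that unrestricted overflow destroys this law.

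| Assumption on the pool | Optimal query cost |
|---|---|
| No overflow, any load ($v=1$, $\lambda=k$) | $\Theta(K)$ |
| No overflow, balanced ($v=1$, $\Lambda=O(1)$) | $\Theta(\min\{d,\sqrt K\})$ |
| Any overflow ($v=0$) | $\Theta(\Lambda+d)$ |

Table 1: Worst-case cost at error $1/10$, for $\Lambda\ge10$ and $n\ge2k^4\Delta^{11}$.

**Lower bound** Consider a balanced pool without overflow. We give every document $D$ queries, nearly all of which have $k$ results. Half of the documents have one rare query and half have four. The two halves share no queries, and random pool queries favor the second half by four to one.

A sampler can correct this in two ways. It can look for a document's other rare queries, which takes about $D$ submissions. Or it can draw pool queries until it meets one with $k$ results, which takes about $K/D$ submissions. We show that nothing else helps, and set $D=\sqrt K$.

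**Excursion sampler** Our sampler enters the corpus through a random pool query and then walks between documents, much like the Maximum Degree walk of [3]. At every query the walk may be abandoned. We choose the abandonment probability so that leaving the corpus is the time reversal of entering it. Every document then receives exactly the same expected time per excursion.

The mere existence of a low-load assignment forces excursions to be short, and the sampler never computes the assignment. Capping the rate at which high-degree documents issue queries yields the square root.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the lower bounds, Section 5 presents the sampler, and Section 6 concludes. The two longest proofs are in Appendix A.

## 2 Related work

Bharat and Broder [4] posed the sampling problem. Broder *et al.* [5] estimated corpus size by splitting each document equally among its queries, a device that we use for high-degree documents. Bar-Yossef and Gurevich [2] later corrected the overflow bias of their estimators by testing a document's queries for validity. Zhang, Zhang, and Das [12] gave further unbiased samplers and estimators. Charging each element of a union to a single set goes back to Karp, Luby, and Madras [10]. We know of no earlier lower bound that exhibits the term $\sqrt{K/v}$.

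The closest work is that of Eden, Ron, and Rosenbaum [8] on sampling edges of a graph. In our language, vertices are queries, edges are documents of degree two, and the arboricity is the load up to a factor of two. They show that the cost is $\Lambda$ up to polylogarithmic factors. Our easy bound $\Omega(\Lambda)$ is the analogue of theirs. We also take from them the idea of running a walk of uniformly random length and aborting it if it returns to its starting set. Corollary 6 shows that their characterization fails for documents of unbounded degree.

Chierichetti and Haddadan [7] proved lower bounds for sampling vertices by crawling, in terms of mixing time and average degree. Their model has no pool to draw from. Chakrabarty, LaPorte, and Seshadhri [6] estimate the number of hyperedges of a hypergraph. They assume an oracle for uniform hyperedges, which is the primitive whose cost we study.

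Several of our tools are standard. Avrachenkov, Ribeiro, and Towsley [1] added reversible uniform restarts to a random walk. Lemma 9 is a flow argument in the style of Sinclair [11]. Our lower bounds expose a random graph gradually, as in Goldreich and Ron [9].

## 3 Formal framework

### 3.1 Search engines and query pools

We follow the notation of [3]. An engine has a result limit $k$, and $\mathcal P$ is an explicit pool of $m$ queries. The documents matching $q$ form the set $\mathsf{results}(q)$, of size $\mathrm{card}(q)$. The query is *valid* if $1\le \mathrm{card}(q)\le k$, and $\mathcal P_+$ is the set of valid queries.

The pool queries that a document $x$ matches form $\mathsf{queries}(x)$, and the valid ones form $\mathsf{queries}_+(x)$. These sets have sizes $\deg(x)$ and $\deg_+(x)$. The set of *covered* documents is $\mathcal D_+=\{x:\deg_+(x)\ge1\}$, and $n_+=|\mathcal D_+|$.

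**Definition 1 (Load).** The *load* of the pool is the least integer $\lambda$ for which every $x\in\mathcal D_+$ can be given an *owner* in $\mathsf{queries}_+(x)$ so that no query owns more than $\lambda$ documents.

**Definition 2 (Engine class).** Fix positive integers $m$, $n$, and $\lambda\le k$, and reals $d\ge1$ and $v\in[0,1]$. The class $\mathcal E=\mathcal E(m,n,k,\lambda,d,v)$ consists of the engines with pool size $m$ and result limit $k$ for which:

1. $n_+\ge n$;
2. the load is at most $\lambda$;
3. $\mathrm{avg}_{x\in\mathcal D_+}\deg(x)\le d$;
4. $\deg_+(x)\ge v\deg(x)$ for all $x\in\mathcal D_+$.

We define $K$, $\Lambda$, and $\Delta$ as in the introduction, with $\Delta=d$ when $v=0$.

### 3.2 Samplers

A sampler initially knows only $\mathcal P$ and the parameters of $\mathcal E$. It may adaptively use two operations.

- *Submitting* $q\in\mathcal P$ returns its top $k$ results and reports whether it overflows.
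- *Fetching* $x$ returns $\mathsf{queries}(x)$, without saying which of these queries are valid.

Since URLs cannot be guessed, a sampler may fetch or output only documents that the engine has returned. Its *query cost* and *fetch cost* are the expected numbers of the two operations.

The *error* of a sampler is the total variation distance between its output and the uniform distribution on $\mathcal D_+$. This accounts for both quality measures of [3]. For example, a sampler supported on at least $19/20$ of $\mathcal D_+$, and nowhere else, has error at most $1/10$ if its sampling bias is at most $1/20$.

## 4 Lower bounds

### 4.1 Query cost

**Theorem 3.** *Suppose $\Lambda\ge10$ and $n\ge2k^4\Delta^{11}$. A sampler with error at most $1/10$ on every engine in $\mathcal E$ has query cost at least $\max\{\Lambda/8,\ \Delta/1000\}$ on some engine in $\mathcal E$, whatever its fetch cost.*

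**The hard engines** Assume the hypotheses of the theorem and that $\Delta\ge50$. Put

$$D=\lfloor\Delta\rfloor,\qquad h=\max\{\lceil vD\rceil-1,0\},\qquad \ell=kD^2,\qquad N=\lambda D^3\ell^3,\qquad J=\left\lceil \frac n{2N}\right\rceil.$$

Since $N\le k^4D^9$, we have $J\ge D^2$ and $n\le 2JN\le2n$.

The corpus consists of $2J$ *clusters* of $N$ documents each. Half of the clusters have type I and half have type II. For every cluster and every *color* $j\in\{1,\dots,D\}$, we partition the cluster into *blocks* of equal size, uniformly at random and independently. The sizes are as follows.

- In type I, blocks of color 1 have size $\lambda$, blocks of colors $2,\dots,h+1$ have size $k$, and all other blocks have size $\ell$.
- In type II, blocks of colors $1,2,3,4$ have size $\lambda$. The other colors are as in type I.

Blocks of color 1 in type I, and of colors 1 to 4 in type II, are called *rare*. The remaining blocks are *large*.

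A uniformly random injection gives each block a *name* in $\mathcal P$, and the block is the result set of that query. The other pool queries have no results. Documents receive identifiers by a uniformly random permutation and are ranked by identifier.

**Proposition 4.** *There are at most $m/2$ rare blocks and at most $3m/D$ large blocks, so the injection exists. Every engine constructed in this way belongs to $\mathcal E$.*

*Proof.* There are $5JN/\lambda\le5n/\lambda\le m/2$ rare blocks.

We claim that $h\le K/D$. If $vD\le1$, then $h=0$. Otherwise $D>1/v$, so the definition of $\Delta$ gives $D\le\sqrt{K/v}$, and $h<vD\le K/D$. Using $K\ge\Lambda\ge10$, the number of large blocks is at most

$$2n\left(\frac hk+\frac D\ell\right)=m\left(\frac{2h}K+\frac2{KD}\right)\le\frac{3m}D.$$

Every document has degree $D\le d$ and at least $h+1\ge vD$ valid queries. Taking its block of color 1 as its owner gives load at most $\lambda$. □

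Type II holds half of the documents but four fifths of the rare blocks. The next lemma, proved in Appendix A.1, says that a cheap sampler cannot undo this imbalance.

**Lemma 5.** *Run any sampler on the random engine above, and let $p$ be the probability that it submits more than $Q=\lfloor D/50\rfloor$ queries. Then it outputs a document of type II with probability greater than $7/10-p$.*

*Proof of Theorem 3.* For the first bound, choose $\lceil n/\lambda\rceil\le 2n/\lambda$ pool queries at random. Give each of them $\lambda$ documents of degree one, and leave the other queries empty. These engines lie in $\mathcal E$. For fixed coins, the sampler follows a fixed sequence of queries until it finds a nonempty one. Its first $\lfloor\Lambda/4\rfloor$ queries find one with probability at most $(\Lambda/4)\cdot 2n/(\lambda m)=1/2$. Its average cost is therefore at least $\Lambda/8$.

The second bound is trivial if $\Delta<50$, since at least one query is needed. Otherwise, suppose the query cost is at most $Q/10$ throughout $\mathcal E$. Markov's inequality gives $p\le1/10$, so by Lemma 5 the output has type II with probability greater than $3/5$. But error $1/10$ bounds this probability by $1/2+1/10$ on each hard engine. Hence the cost exceeds $Q/10\ge\Delta/1000$ on some engine. □

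*Remark.* The proof of Lemma 5 hands the sampler the entire result set of each submitted query, even an overflowing one, together with the documents' contents. Theorem 3 thus also covers queries that refine a pool query by requiring or excluding further terms. Disjunctions are covered only if a disjunction of $t$ pool queries is charged as $t$ submissions.

**Corollary 6.** *For infinitely many $n$, sampling with error $1/10$ from engines with $\Theta(n)$ documents, $10n$ pool queries, and load 1 requires $\Omega(n^{1/19})$ queries in the worst case, even with no result limit.*

*Proof.* For large $k$, take $\lambda=v=1$, $d=\sqrt{10k}$, $n=\lceil2k^4d^{11}\rceil$, and $m=10n$. Then $\Delta=d=\Theta(n^{1/19})$. Here $h=D-1$, so no query of a hard engine overflows, and lifting the limit changes no answer. □

### 4.2 Fetch cost

A sampler that submits the whole pool needs no fetches. A lower bound on fetches must therefore limit the number of queries.

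**Theorem 7.** *Suppose $\Lambda\ge10$, $\lambda\ge2$, and $\min\{d,K\}\ge16$. Consider a sampler with error at most $1/10$ and query cost at most $Q$ on every engine in $\mathcal E$. If $n\ge10^4(Q+d)^2(k+d)^2$, then its fetch cost is at least $\min\{d,K\}/320$ on some engine in $\mathcal E$.*

The proof, in Appendix A.2, hides documents of degree one among documents of high degree.

## 5 Excursion sampler

### 5.1 The procedure

The sampler has three parameters: an *exit weight* $a>0$, a *degree cap* $D\in[1,\infty]$, and a *horizon* $T>0$. For $x\in\mathcal D_+$ and $q\in\mathcal P_+$, define

$$w(x)=\min\left\{1,\frac D{\deg(x)}\right\},\qquad W(q)=a+\sum_{y\in\mathsf{results}(q)}w(y).$$

The sampler repeats the trial in Figure 1 until a document is returned. All waiting times are simulated.

```
Function Trial(a, D, T)
  τ := uniform number in [0, T]
  submit a uniform query q from P
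  if (q is not valid) return FAIL
  x := pick(q)
  while (x ≠ EXIT) do
    τ := τ − (exponential variable of rate min{deg(x), D})
    if (τ ≤ 0) return x
    submit a uniform query q from queries(x)
    if (q is valid) x := pick(q)
  return FAIL

Function pick(q)
  while (true) do
    with probability a / (a + card(q)) return EXIT
    fetch a uniform document y from results(q)
    with probability w(y) return y
```

Figure 1: One trial of the excursion sampler.

Each round of pick$(q)$ terminates with probability $W(q)/(a+\mathrm{card}(q))$. Thus pick$(q)$ returns $y$ with probability $w(y)/W(q)$, exits with probability $a/W(q)$, and makes $\mathrm{card}(q)/W(q)$ fetches in expectation.

An overflowing query leaves the walk where it is, and the clock keeps running. The walk in [3] instead redraws until it finds a valid query. This difference removes the dependence of the output distribution on validity densities.

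### 5.2 Bias analysis

If we ignore $\tau$, a trial runs a continuous-time Markov chain on $\mathcal D_+$ until it exits. At $x$, each query in $\mathsf{queries}(x)$ is submitted at rate $w(x)$. The rate of moving to $y$ (possibly $y=x$) and the rate of exiting are

$$R(x,y)=\sum_{q\in\mathsf{queries}_+(x)\cap\mathsf{queries}_+(y)}\frac{w(x)w(y)}{W(q)},\qquad \kappa(x)=\sum_{q\in\mathsf{queries}_+(x)}\frac{w(x)\,a}{W(q)}.$$

Let $L=\mathrm{diag}(w(x)\deg_+(x))-R$. This matrix is symmetric, $L\mathbf 1=\kappa$, and the transition matrix over time $t$ is $e^{-tL}$. The vector $s_t=e^{-tL}\mathbf 1$ gives the probability of surviving to time $t$ from each starting document. Put

$$\sigma=\mathrm{avg}_{x\in\mathcal D_+}s_T(x).$$

Since $\kappa$ is positive everywhere, $s_T(x)<1$ for all $x$.

**Proposition 8.** *In one trial, with $\tau$ ignored, the expected time spent at $x$ during $[0,T]$ is $(1-s_T(x))/(ma)$. A trial succeeds with probability $n_+(1-\sigma)/(maT)$. The sampler has support $\mathcal D_+$ and error at most $\sigma$.*

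*Proof.* A trial enters the chain at $x$ with probability

$$\frac1m\sum_{q\in\mathsf{queries}_+(x)}\frac{w(x)}{W(q)}=\frac{\kappa(x)}{ma}.$$

Because $L$ is symmetric, the probability of being at $x$ at time $t$ is

$$\frac{(e^{-tL}\kappa)(x)}{ma}=\frac{(Le^{-tL}\mathbf 1)(x)}{ma}=-\frac1{ma}\frac{d}{dt}s_t(x).$$

Integration over $[0,T]$ gives the first claim. As $\tau$ is uniform, the trial returns $x$ with probability $(1-s_T(x))/(maT)$, which gives the second. The sampling distribution is therefore

$$\eta(x)=\frac{1-s_T(x)}{n_+(1-\sigma)}\ge\frac{1-s_T(x)}{n_+}>0.$$

The error is $\sum_x\max\{1/n_+-\eta(x),0\}\le\sum_x s_T(x)/n_+=\sigma$. □

It remains to show that few walks survive for long.

**Lemma 9.** *Suppose there are numbers $f(x,q)\ge0$, for $x\in\mathcal D_+$ and $q\in\mathsf{queries}_+(x)$, such that for all $x$ and $q$,*

$$\sum_q f(x,q)=1,\qquad \sum_q f(x,q)^2\le w(x),\qquad \sum_x f(x,q)\le a.$$

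*Then every eigenvalue of $L$ is at least $1/2$, and $\sigma\le e^{-T/2}$.*

*Proof.* Given $g:\mathcal D_+\to\mathbb R$, put $g_q=\sum_{x\in\mathsf{results}(q)}w(x)g(x)/W(q)$. Then

$$\begin{aligned}\langle g,Lg\rangle&=\sum_{q\in\mathcal P_+}\Big(\sum_{x\in\mathsf{results}(q)}w(x)g(x)^2-W(q)g_q^2\Big)\\&=\sum_{q\in\mathcal P_+}\Big(\sum_{x\in\mathsf{results}(q)}w(x)(g(x)-g_q)^2+a\,g_q^2\Big).\end{aligned}$$

Write $g(x)=\sum_qf(x,q)(g(x)-g_q)+\sum_qf(x,q)g_q$, with sums over $\mathsf{queries}_+(x)$. Applying Cauchy–Schwarz to each sum gives

$$g(x)^2\le2\sum_qw(x)(g(x)-g_q)^2+2\sum_qf(x,q)g_q^2.$$

Summing over $x$ and using the third hypothesis yields $\|g\|^2\le2\langle g,Lg\rangle$. Hence $\sigma=\langle\mathbf 1,e^{-TL}\mathbf 1\rangle/n_+\le e^{-T/2}$. □

### 5.3 Cost analysis

**Proposition 10.** *The query cost and the fetch cost of the sampler are, respectively, at most*

$$\frac T{1-\sigma}\left(\frac{ma}{n_+}+\mathrm{avg}_{x\in\mathcal D_+}\min\{\deg(x),D\}\right)\quad\text{and}\quad\frac T{1-\sigma}\,\mathrm{avg}_{x\in\mathcal D_+}\deg_+(x).$$

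*Proof.* By Proposition 8, a trial spends expected time at most $1/(ma)$ at each document. It therefore submits at most $1+\sum_x\min\{\deg(x),D\}/(ma)$ queries in expectation.

A given valid query $q$ is submitted at most

$$\frac1m+\sum_{x\in\mathsf{results}(q)}\frac{w(x)}{ma}=\frac{W(q)}{ma}$$

times in expectation. Each submission causes $\mathrm{card}(q)/W(q)$ expected fetches. So the expected number of fetches in a trial is at most $\sum_{q\in\mathcal P_+}\mathrm{card}(q)/(ma)=\sum_x\deg_+(x)/(ma)$.

By Wald's identity, we multiply both bounds by the expected number of trials, $maT/(n_+(1-\sigma))$. □

### 5.4 Choosing the parameters

**Theorem 11.** *For every class $\mathcal E$ and every $\varepsilon\in(0,1/2]$, there are $a,D,T$, depending only on $\varepsilon$ and the parameters of $\mathcal E$, for which the following holds on every engine in $\mathcal E$. The excursion sampler has error at most $\varepsilon$, query cost at most $4(\Lambda+2\Delta)\ln\frac1\varepsilon$, and fetch cost at most $4\min\{d,K\}\ln\frac1\varepsilon$.*

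*Proof.* Take $T=2\ln\frac1\varepsilon$. Once the hypotheses of Lemma 9 are verified, we have $\sigma\le\varepsilon$ and $T/(1-\sigma)\le4\ln\frac1\varepsilon$. The error bound then follows from Proposition 8. The fetch bound follows from Proposition 10, because the average of $\deg_+$ is at most $d$ and at most $mk/n_+\le K$.

If $\Delta=d$, take $D=\infty$ and $a=\lambda$, and let $f(x,\cdot)$ be the indicator of the owner of $x$. The hypotheses hold, and the parenthesis in Proposition 10 is at most $\Lambda+d$.

Otherwise take

$$D=\Delta=\max\{1/v,\sqrt{K/v}\},\qquad a=\lambda+\frac k{vD}.$$

If $\deg(x)\le D$, then $w(x)=1$, and we again use the indicator of the owner. If $\deg(x)>D$, put $f(x,q)=1/\deg_+(x)$ on all valid queries of $x$. For such a document,

$$\sum_qf(x,q)^2=\frac1{\deg_+(x)}\le\frac1{v\deg(x)}\le\frac D{\deg(x)}=w(x).$$

A valid query receives at most $\lambda$ from documents of the first kind. It receives at most $1/(vD)$ from each of at most $k$ documents of the second kind. So the hypotheses hold. Since $D^2\ge K/v$, the parenthesis in Proposition 10 is at most $\Lambda+K/(vD)+D\le\Lambda+2D$. □

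*Remark.* A few documents may violate the assumptions on load and validity. Suppose $f$ exists only on a set $G$ of at least $(1-\delta)n_+$ documents. The proof of Lemma 9 still gives

$$\sum_{x\in G}s_T(x)^2\le2\langle s_T,Ls_T\rangle\le \frac{n_+}{eT},$$

because $\theta e^{-2\theta T}\le1/(2eT)$ for $\theta\ge0$. By Cauchy–Schwarz, the error is at most $\delta+1/\sqrt{eT}$.

## 6 Conclusions

For $\Lambda\ge10$ and sufficiently large corpora, the worst-case query cost of sampling with pool queries at error $1/10$ is $\Theta(\Lambda+\Delta)$. For balanced pools without overflow, the cost of the PB sampler can be reduced to its square root, and this is optimal when $d\ge\sqrt K$.

Our results are theoretical. The load of the phrase pools of [3] has not been measured, so we make no claim about the savings on them. The corpus size required by Theorem 3 is far above that of real engines when $k=1{,}000$, and it would be useful to know the true threshold. We also leave open whether the factor $\log(1/\varepsilon)$ in Theorem 11 is necessary.

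## A Lower bounds – Proofs

### A.1 Query cost

**Lemma 5 (restated)** *Run any sampler on the random engine of Section 4.1, and let $p$ be the probability that it submits more than $Q=\lfloor D/50\rfloor$ queries. Then it outputs a document of type II with probability greater than $7/10-p$.*

*Proof.* We strengthen the interface: a submission returns every document of the block, each with its unordered set of $D$ names. Fetches and repeated submissions are then useless, and we assume that there are none. We follow the sampler for at most $Q$ submissions.

A document is *seen* once it has been returned. A submission is a *step* if its name belongs to a seen document, and a *jump* otherwise.

**Exposing the engine.** Add empty blocks so that there are exactly $m$ blocks, in uniformly random bijection with $\mathcal P$. View each partition of a cluster as a uniformly random bijection between its $N$ documents and $N$ *slots*, which are grouped into blocks. We reveal these random choices only when needed.

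A jump draws one of the $m$ blocks uniformly, and redraws while the block already has a name. To answer any submission, we fill the unexposed slots of its block one at a time. Each receives a uniform unseen document of the cluster, which gets a uniform unused identifier. We immediately expose this document's slot in every other color, uniformly among the unexposed slots of that color. Each unnamed block reached in this way gets a uniform unused name.

This generates the correct distribution, because seen documents have all their slots exposed and unseen documents have none.

We define four bad events.

- **(E1)** The first draw of a jump is a large block.
- **(E2)** A step submits a block of color at most 4.
- **(E3)** The first draw of a jump lies in a cluster reached by an earlier jump, or is an empty block drawn earlier.
- **(E4)** One of the other $D-1$ slots of a newly seen document lies in a block that already contains a seen document.

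**An ideal experiment.** We compare this process with one that builds a forest and involves no engine.

Each jump independently draws one of the $m$ blocks uniformly. If the block is empty, nothing is returned. If it is large, the experiment aborts. If it is rare, a new tree is started, labeled with the type of the block's cluster. Its root is a block of color 1 with $\lambda$ new documents.

Every new document gets a uniform unused identifier. It also gets $D-1$ uniform unused names, one for each color other than that of the block in which it was created.

A step on a name of color at most 4 aborts the experiment. A step on a name of color $j\ge5$ returns the one seen document carrying this name, together with enough new documents to fill a block of color $j$. This size is the same in both types.

The labels of the trees influence no answer. Conditioned on the sampler's coins and its entire view, each tree therefore has type I with probability $1/5$, the share of type I among the rare blocks. Since the output is a seen document,

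$$\Pr(\text{the ideal experiment outputs a document of type I})\le 1/5.\tag{1}$$

**Coupling.** Run both processes with the same coins, first draws, names, and identifiers until a bad event occurs, and independently afterwards. If a jump enters a new type II cluster through color 2, 3, or 4, interchange that color with color 1 in this cluster. The cluster is unexposed and these colors have equal block sizes, so the distribution is unaffected.

Until a bad event occurs, every nonempty jump reaches a rare block in a new cluster. Every step reaches a block of color at least 5 that contains exactly one seen document. Every new document brings $D-1$ new names. The two processes thus give identical answers, and each tree has the type of its cluster.

**Probability of the bad events.** If the first bad event is (E1) or (E2), the ideal experiment aborts. By Proposition 4, a jump aborts with probability at most $3/D$.

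For a step, condition on the sampler's view in the ideal experiment and on the colors of all names submitted so far. Each seen document has at least $D-Q$ unsubmitted names. Permuting the colors of these names changes neither the view nor the probability of the outcome. A step therefore aborts with probability at most $4/(D-Q)$. In total, the probability of aborting is at most $4Q/(D-Q)\le4/49$.

The $J$ clusters of one type have equally many blocks, so each cluster has at most $m/J$ blocks. Also $m\ge J$. Hence (E3) comes first with probability at most $Q^2/J\le Q^2/D^2\le1/2500$.

At most $Q\ell$ documents are seen. In a given cluster and color, the blocks containing them have at most $Q\ell^2$ slots, while at least $N-Q\ell\ge N/2$ slots are unexposed. At most $Q\ell D$ slots are exposed altogether. So (E4) comes first with probability at most

$$Q\ell D\cdot\frac{2Q\ell^2}N\le\frac{2Q^2}{D^2}\le\frac2{2500}.$$

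These three bounds sum to less than $1/10$. With probability greater than $9/10-p$, the sampler therefore halts within $Q$ submissions with no bad event, and its output has the same type in both processes. Subtracting (1) proves the lemma. □

### A.2 Fetch cost

**Theorem 7 (restated)** *Suppose $\Lambda\ge10$, $\lambda\ge2$, and $\min\{d,K\}\ge16$. Consider a sampler with error at most $1/10$ and query cost at most $Q$ on every engine in $\mathcal E$. If $n\ge10^4(Q+d)^2(k+d)^2$, then its fetch cost is at least $\min\{d,K\}/320$ on some engine in $\mathcal E$.*

*Proof.* Let $g\ge8$ be the largest power of two not exceeding $\min\{d,K\}/2$. Let $b$ be the largest power of two not exceeding $\min\{k,\lambda g/4\}$. Let $s\in[n/2,n]$ be a multiple of $b$.

**The engines.** Arrange $sg$ slots in a row. Cut the row into *groups* of $g$ consecutive slots and, separately, into queries of $b$ consecutive slots. The number of these queries is

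$$sg/b\le\max\{2ng/k,\ 8n/\lambda\}\le m.$$

The remaining pool queries are empty.

There are $s$ *short* and $s$ *long* documents. Each group holds one short document, in a uniformly random slot. Each long document has $g-1$ copies, and all copies are matched uniformly at random to the remaining slots. A query's results are the documents in its slots. Identifiers are a uniformly random permutation and determine the ranking.

No query overflows, $2s\ge n$ documents are covered, and the average degree is at most $g/2\le d$. To bound the load, spread each document equally over its slots. A query then receives at most $\max\{1,b/g\}\le\lambda/2$ from short documents and at most $b/(g-1)\le\lambda/2$ from long ones. By the integrality of flows, the load is at most $\lambda$. So every such engine lies in $\mathcal E$.

**Truncation.** Suppose the fetch cost is at most $g/80$ throughout $\mathcal E$. By Markov's inequality, except with probability $1/5$ the sampler makes at most $10Q$ submissions and fewer than $g/8$ fetches. Stop it if it would exceed either limit, and make it fetch its output. It now makes at most $g/8$ fetches. We bound the probability that any of them finds a short document.

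Again we strengthen the interface. A submission *opens* every group that meets the query, revealing the identifier in each of its slots. A fetch reveals all slots of the document.

**Symmetry.** Call a slot of an open group *unresolved* if its document has not been fetched and occupies no other slot of an open group. Take two unresolved slots of one group, exchange their contents, and exchange the identifiers of the two documents. This preserves both the distribution of the engine and the sampler's view.

Until a short document is fetched, the short document of each open group lies in an unresolved slot. Given the view, it is thus uniform over the unresolved slots of its group. A fetch directed at a group with at least $7g/8$ unresolved slots therefore finds a short document with probability at most $8/(7g)$. The probability that the first short document is found by such a fetch is at most $1/7$.

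**Collisions.** Expose the matching between copies and slots only when a group is opened or a document is fetched. The number of exposed pairs is at most

$$X=10(Q+d)(k+d).$$

Call an exposure a *collision* if it leads from a slot to a long document met before, or from a copy to a group met before. At most $X$ long documents and $X$ groups have been met. Each exposure is thus a collision with probability at most

$$\frac{X(g-1)}{s(g-1)-X}\le\frac{2X}s.$$

Some collision occurs with probability at most $2X^2/s\le 4X^2/n\le1/25$.

Without collisions, an unfetched document occupies at most one slot of the open groups, and a fetched document occupies at most one slot of each group. Every open group then has at least $7g/8$ unresolved slots.

Altogether, the original sampler outputs a short document with probability at most $1/5+1/7+1/25<2/5$. Half of the documents are short, so this contradicts the error bound. The fetch cost therefore exceeds $g/80>\min\{d,K\}/320$ on some engine in $\mathcal E$. □
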